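# The query cost of learning a sparse Hamiltonian from a prescribed set of evolution times

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the cost of learning a sparse Hamiltonian depends on the set $\mathcal T$ of available evolution times. Let $H$ be a traceless $n$-qubit Hamiltonian with norm at most one and at most $m$ Pauli terms, and put $\gamma=\inf_{0<x\le2}\sup_{t\in\mathcal T}|e^{ixt}-1|/x$. For bounded $\mathcal T$, learning is possible exactly when $\mathcal T$ lies in no grid $h\mathbb Z$ with $h\ge\pi/2$. In that case, for $\varepsilon$ below an explicit threshold, $\widetilde O(mn/(\gamma\varepsilon))$ forward queries give error $\varepsilon$ in normalized trace norm, and hence in every coefficient. This algorithm does not know the support, but it is not time-efficient. Conversely, $\Omega(m/(\gamma\varepsilon))$ queries are necessary in that norm once $n\ge1+\log_2m$.

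For known support we give a polynomial-time algorithm that meets the lower bound in natural cases. Two durations $T$ and $T+h$, with $h\le1/4$, cost $\Theta(m/(h\varepsilon))$ queries for every $T\ge\pi$. A fixed number $k\ge2$ of random durations in $[T,2T]$ typically cost $\Theta_k(mT^{1/(k-1)}/\varepsilon)$.

*Draft status.* The proofs have not been independently refereed.

## 1 The question and the result

An evolution of duration $t$ responds to a perturbation at frequency $x$ through the factor
$$F_t(x)=\int_0^te^{ixv}\,dv.$$
The manuscript [1] learns sparse Hamiltonians from long evolutions by selecting two durations whose factors never vanish together on the relevant band. Its initialization uses further, finely spaced durations, and it explicitly leaves timing grids aside.

Suppose that the durations are given to us. Is the smallest joint response only the condition number of one filter, or does it set the cost of every algorithm? We show that it sets the cost.

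As in [1], let
$$H=\sum_{P\ne I}a_PP,\qquad|\operatorname{supp}a|\le m,\qquad\|H\|_{\rm op}\le1.\tag{1}$$
A query applies $e^{-itH}$ for a chosen $t\in\mathcal T$. Known operations, measurements and ancillas are unrestricted. Controlled and inverse queries are unavailable. Define
$$s(x)=\sup_{t\in\mathcal T}|e^{ixt}-1|,\qquad\gamma_B=\inf_{0<x\le B}\frac{s(x)}x=\inf_{0<x\le B}\,\sup_{t\in\mathcal T}|F_t(x)|.$$

We write $\operatorname{tr}$ for the trace divided by the dimension, and $\|X\|_p=(\operatorname{tr}|X|^p)^{1/p}$. The Pauli coefficients of $X$ satisfy $\max_P|X_P|\le\|X\|_1\le\|X\|_2$. A learner must succeed with probability at least $5/6$ on every $H$ in (1). Query counts refer to the worst measurement history.

**Theorem 1.** *Let $b\ge1$, $\varnothing\ne\mathcal T\subseteq(0,b]$, $m\ge2$ and $0<\varepsilon\le1/16$. Let $N$ be the least number of queries needed to achieve $\|\widehat H-H\|_1\le\varepsilon$.*

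*(a) We have $\gamma_4=0$ exactly when $\mathcal T\subseteq h\mathbb Z$ for some $h\ge\pi/2$. In that case no learner exists.*

*(b) If $\gamma_4>0$, then $N=\widetilde O(mn/(\gamma_4\varepsilon))$. If also $\varepsilon\le\gamma_4^2/(mb^2)$, then*
$$N=\widetilde O\!\left(\frac{mn}{\gamma_2\varepsilon}\right).$$
*The factor $n$ is absent when the $m$ labels are known.*

*(c) If $n\ge1+\log_2m$, then $N=\Omega(m/(\gamma_2\varepsilon))$, even with known labels.*

Here $\widetilde O$ hides an absolute constant and a fixed power of $\log(mnb/(\gamma_4\varepsilon))$. The algorithm in (b) maintains exponentially many hypotheses. With known labels there is an efficient alternative.

**Theorem 2.** *Suppose that the labels are known, and that we are given $t_1,\dots,t_k\in\mathcal T$ and integers $u_i$ with*
$$g=\sum_iu_it_i\in[1/4,1/2],\qquad L=\sum_i|u_i|.$$
*For $0<\varepsilon<1$, one can achieve $\|\widehat H-H\|_2\le\varepsilon$ with $O(Lm/\varepsilon)$ queries. Known gates and classical work are polynomial in $n,m,1/\varepsilon$, independently of the durations. If $\mathcal T$ consists of $k$ durations and $\gamma_{32}>0$, such integers exist with $L\le2\pi k/\gamma_{32}$.*

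**Corollary 3.** *Let $m\ge2$, $n\ge1+\log_2m$, $0<\varepsilon\le1/16$ and $T\ge\pi$. In either norm, the optimal query count for the worst set of $m$ known labels is:*

1. *$\Theta(m/(h\varepsilon))$ for $\mathcal T=\{T,T+h\}$ with $0<h\le1/4$;*
2. *$\Theta(m/\varepsilon)$ for $\mathcal T=[T,\infty)$, where the optimal total evolution time is $\Theta(mT/\varepsilon)$;*
3. *$\Theta_k(mT^{1/(k-1)}/\varepsilon)$, with probability at least $9/10$, for $k\ge2$ independent uniform durations in $[T,2T]$.*

Thus two typical durations of size $T$ cost a factor of order $T$ more than two well-chosen ones.

### 1.1 Relation to previous algorithms

For $\mathcal T=[T,\infty)$, Shin, Lee and Oh [2] obtain total time $\widetilde O(4^mT^3/\varepsilon)$. The manuscript [1] obtains $\widetilde O_T(P_T(m)+m^8/\varepsilon)$ queries, where the degree of the polynomial $P_T$ depends on $T$. Applied to $\{T,T+1/4\}$, Theorem 1 gives $\widetilde O(mn/\varepsilon)$ queries in a stronger norm, with only logarithmic dependence on $T$. The algorithm of [1] keeps two advantages for unknown labels: it runs in polynomial time, and its query count does not involve $n$.

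Zhou and Gong [3, Proposition F.7] show that a grid of spacing at least $\pi$ prevents learning. Shin and Tong [4] work with a common step size chosen by the algorithm. Cedillo Vayson de Pradenne, Cotler and Huang [5] recover random local Hamiltonians up to scale from one long duration. We know of no earlier nearly matching bounds for an arbitrary set of durations.

Section 2 learns any finite class of unitaries at nearly Heisenberg scaling, with no dependence on dimension. Zhao et al. [6] learn $G$-gate unitaries in the stronger average-case $2$-norm, with $\widetilde O(G\min\{\varepsilon^{-2},2^{n/2}/\varepsilon\})$ queries.

Powers of a compensated unitary are used in [7] and [1]. Sampling the compensator from a posterior is Thompson's rule [8], and the square-root likelihood potential is standard [9]. Our additional step is a symmetry argument showing that the sampled compensator is accurate.

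Section 5 estimates the paired-Choi quantity of [1, Eq. (4)] coherently. It uses one phase register per coefficient, as in [10], and robust phase estimation [11]. We also use the dyadic Bernstein method [12], the adversary method [13], and Yudin's test function [14].

### 1.2 Notation and organization

Let $|X\rangle$ denote the Choi vector of $X$, so that $\langle X|Y\rangle=\operatorname{tr}(X^\dagger Y)$. For unitaries put
$$D_p(U,V)=\min_\phi\|U-e^{i\phi}V\|_p.$$
These distances satisfy the triangle inequality and are invariant under adjoints and multiplication by unitaries. Moreover, $D_2(U,V)^2=2-2|\langle U|V\rangle|$.

Since $s(2x)\le2s(x)$, the infimum defining $\gamma_B$ may be taken over $[B/2,B]$. It is attained when $\mathcal T$ is bounded. Also $\gamma_B\le2/B$.

For Hermitian $H,G$ in dimension $d$, choose eigenbases $(e_i),(f_j)$ with eigenvalues $\lambda_i,\mu_j$. Let the random variable $x$ equal $\lambda_i-\mu_j$ with probability $|\langle e_i|f_j\rangle|^2/d$. With $\Delta=H-G$,
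$$\begin{aligned}\mathbb Ex&=\operatorname{tr}\Delta,&\mathbb Ex^2&=\|\Delta\|_2^2,\\ \mathbb Ee^{-itx}&=\operatorname{tr}(e^{-itH}e^{itG}),&\mathbb Exe^{-itx}&=\operatorname{tr}(\Delta e^{-itH}e^{itG}).\end{aligned}\tag{2}$$

Sections 2 and 3 prove Theorem 1(b), and Section 4 proves (a) and (c). Section 5 gives the efficient algorithm. Appendix A bounds $L$ and proves Corollary 3.

## 2 Learning the propagators

This step uses no Hamiltonian structure.

**Proposition 4.** *Let each $\theta$ in a known finite set $\Theta$ specify unitaries $U_{\theta,1},\dots,U_{\theta,k}$. Suppose we have forward queries to the unitaries of an unknown $\theta_*\in\Theta$. For $0<\zeta<1$, one can output $\theta$ with*
$$\max_iD_1(U_{\theta,i},U_{\theta_*,i})\le\zeta$$
*with probability at least $9/10$, using $O\big(k\zeta^{-1}\log(2|\Theta|)\log(2k/\zeta)\big)$ queries.*

*Proof.* Start with weights $w(\theta)=1$, and perform $R$ rounds of the following experiment.

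1. Draw $\theta$ in proportion to its weight, and draw $i$ uniformly. Draw $l\in\{0,\dots,J-1\}$ with probability $q_l\propto2^{-l}$, and set $r=2^l$.
2. Write $a(\theta,\theta')=(U_{\theta,i}^\dagger U_{\theta',i})^r$. Prepare $|a(\theta,\theta_*)\rangle$ using $r$ queries.
3. Measure the POVM $|z\rangle\langle z|\,d\mu(z)$, where $\mu$ is the standard complex Gaussian measure.
4. Multiply every weight $w(\theta')$ by $|\langle z|a(\theta,\theta')\rangle|$.

Output the $\theta$ drawn in a uniformly random round. Note that $q_l\ge2^{-l-1}$ and $\mathbb Er\le J$.

*Predictions are accurate on average.* Let $\xi,\xi'$ be standard complex Gaussians whose correlation has modulus $\rho$. The Hermite expansion gives $\operatorname{Cov}(|\xi|,|\xi'|)\le\rho\operatorname{Var}|\xi|$, and $\operatorname{Var}|\xi|=1-\pi/4$. Hence, for unitaries $U,V$,
$$\int|\langle z|U\rangle\langle z|V\rangle|\,d\mu\le1-\Big(1-\frac\pi4\Big)\big(1-|\langle U|V\rangle|\big)\le1-\frac{D_2(U,V)^2}{10}.\tag{3}$$

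Put $e(\theta,\theta')=D_2(a(\theta,\theta_*),a(\theta,\theta'))$. The potential $Z=\sum_{\theta'}w(\theta')/w(\theta_*)$ starts at $|\Theta|$ and is always at least one. By (3), its ratio across one round has conditional mean at most $1-\mathbb Ee(\theta,\theta')^2/10$. Here $\theta,\theta'$ are independent draws from the current weights. Using $\log y\le y-1$ and summing gives
$$\sum_{\rm rounds}\mathbb Ee(\theta,\theta')^2\le10\log|\Theta|.\tag{4}$$

*Accurate prediction forces cancellation.* Fix the history, $i$ and $r$, and put $W_\theta=U_{\theta,i}^\dagger U_{\theta_*,i}$. The identity $a(\theta,\theta')^\dagger=a(\theta',\theta)$ implies
$$D_2(W_\theta^r,W_{\theta'}^{-r})\le e(\theta,\theta')+e(\theta',\theta).$$
Take three independent draws and apply this along the chain
$$W_{\theta_1}^r,\quad W_{\theta_2}^{-r},\quad W_{\theta_3}^r,\quad W_{\theta_1}^{-r}.$$
The distance between its ends is at most a sum of six identically distributed terms. Therefore
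$$\mathbb ED_2(W_\theta^{2r},I)^2\le36\,\mathbb Ee(\theta,\theta')^2.\tag{5}$$
For $r=1$ we also have $e(\theta,\theta')=D_2(W_{\theta'},I)$.

*Powers control the trace norm.* Let $\omega\in[-\pi,\pi]$ be the difference of two independent uniform eigenphases of a unitary $W$. Then
$$D_1(W,I)\le\mathbb E|\omega|,\qquad\mathbb E(1-\cos j\omega)=1-|\operatorname{tr}W^j|^2\le D_2(W^j,I)^2.$$
If $|\omega|>\pi2^{-J-1}$, some $0\le l\le J$ has $2^l|\omega|\in(\pi/2,\pi]$. It follows that
$$D_1(W,I)\le2^{1-J}+\pi\sum_{l=0}^J2^{-l}D_2(W^{2^l},I)^2.$$

For $W=W_\theta$, Eq. (5) and the case $r=1$ bound the mean of the sum by $38\,\mathbb Ee^2$, where $r$ is now random. By (4), the output satisfies
$$\mathbb E\sum_iD_1(U_{\theta,i},U_{\theta_*,i})\le k\left(2^{1-J}+\frac{380\pi\log|\Theta|}R\right).$$
Choose $J=O(\log(2k/\zeta))$ and $R=O(k\log(2|\Theta|)/\zeta)$ to make this at most $\zeta/20$. Abort if the query count would exceed $20RJ$. Two applications of Markov's inequality finish the proof. ∎

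## 3 Inverting the response on an arbitrary set of times

First we reduce to a few durations.

**Lemma 5.** *Let $B\in\{2,4\}$, $\mathcal T\subseteq(0,b]$ and $\gamma=\gamma_B(\mathcal T)>0$. For some $k=O(\log(2b/\gamma))$, a subset of at most $k$ durations has $\gamma_B\ge\gamma/(16k)$.*

*Proof.* Let $k$ be the least integer with $2^k>1+16kb/\gamma$. Suppose $t_1,\dots,t_{j-1}$ have been chosen. Look for $x_j\in[B/2,B]$ such that $|e^{it_ix_j}-1|<\gamma/(4k)$ for all $i<j$. If none exists, the chosen durations suffice. Otherwise choose $t_j\in\mathcal T$ with $|e^{it_jx_j}-1|>\gamma/2$.

Suppose this continues for $k$ steps. Let $y=\sum_lc_lx_l$ with $c_l\in\{0,\pm1\}$, and let $c_j$ be the first nonzero coefficient. Then
$$b|y|\ge|e^{it_jy}-1|\ge\gamma/2-k\cdot\gamma/(4k)=\gamma/4.$$
The $2^k$ subset sums of the $x_l$ lie in $[0,4k]$ and are $\gamma/(4b)$-separated. This contradicts the choice of $k$. ∎

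We will use the following window twice. Let $\varphi_\rho(y)=\sqrt{2/\rho}\cos(\pi y/\rho)$ for $|y|\le\rho/2$, and let it be zero elsewhere. Put $\psi_\rho=\varphi_\rho*\varphi_\rho$. This is a nonnegative $C^2$ function that equals one at zero and vanishes for $|y|\ge\rho$.

For $\rho\le1$, write its $2\pi$-periodization as $\widetilde\psi_\rho(y)=\sum_jp_je^{ijy}$. Parseval's identity shows that $(p_j)$ is a probability distribution with second moment $\pi^2/\rho^2$. For durations $t=(t_1,\dots,t_k)$, set
$$\Psi_\rho(x)=\prod_i\widetilde\psi_\rho(t_ix)=\sum_{u\in\mathbb Z^k}p(u)e^{ix\,u\cdot t},\qquad p(u)=\prod_ip_{u_i}.\tag{6}$$
Under $p$, the mean of $\sum_i|u_i|$ is at most $\pi k/\rho$.

**Lemma 6.** *Let $B\in\{2,4\}$, and let $k$ durations have $\gamma_B=\gamma>0$. Let $X,Y$ be Hermitian, with every eigenvalue of $X$ within $B$ of every eigenvalue of $Y$. If $\|e^{-itX}-e^{-itY}\|_1\le\zeta\le1/2$ at all $k$ durations, then*
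$$\|X-Y\|_1=O\big(k\zeta\log(1/\zeta)/\gamma\big).$$

*Proof.* The map $\mathcal AZ=XZ-ZY$ is self-adjoint with spectrum in $[-B,B]$. Each $e^{iv\mathcal A}$ preserves the trace norm. If $Z$ lies in the spectral subspace for $[-w,w]$, then
$$\|\mathcal AZ\|_1=O(w)\|Z\|_1.\tag{7}$$
To see this, fix a smooth compactly supported $\chi$ with $\chi(x)=x$ on $[-1,1]$. Then $\mathcal AZ=w\chi(\mathcal A/w)Z$, and Fourier inversion gives (7).

Put $Z_0=I$. For $l\ge1$, put $Z_l=\Psi_{\rho_l}(\mathcal A)I$ with $\rho_l=\gamma B2^{-l}$. The hypothesis gives $\|e^{it_i\mathcal A}I-I\|_1\le\zeta$. Telescoping each term of (6) yields
$$\|Z_l\|_1\le1,\qquad\|Z_l-I\|_1\le\pi k\zeta/\rho_l.$$

If $|x|\le B$ and $\Psi_{\rho_l}(x)\ne0$, then $\gamma|x|\le s(x)\le\rho_l$. Hence $Z_l$ has spectral support in $|x|\le B2^{-l}$. By (7),
$$\|X-Y\|_1\le\sum_{l=0}^{J-1}\|\mathcal A(Z_l-Z_{l+1})\|_1+\|\mathcal AZ_J\|_1=O\big(Jk\zeta/\gamma+2^{-J}\big).$$
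Take $J=\lceil\log_2(1/\zeta)\rceil$. ∎

*Proof of Theorem 1(b).* Use the union of the two subsets supplied by Lemma 5. It has at most $k=O(\log(2b/\gamma_4))$ elements, and each gap decreases by a factor $O(k)$. Fix $0<\zeta\le1/6$.

*Discretization.* By a volume bound on each support, the class (1) contains an operator-norm $\eta$-net of size at most $4^{nm}(3/\eta)^m$. The factor $4^{nm}$ is absent for known labels. Run Proposition 4 on this net at accuracy $\zeta/2$, with query budget $N\ge1/\zeta$ and $\eta=1/(20Nb)$. These choices are consistent for $N$ equal to $mn/\zeta$ times logarithmic factors.

Replacing $H$ by its nearest net point changes the output distribution by at most $Nb\eta=1/20$. So, with probability at least $5/6$, the output $\widehat H$ belongs to (1) and satisfies
$$D_1(e^{-itH},e^{-it\widehat H})\le\zeta\tag{8}$$
at every selected duration.

*Removing the phases.* Let $\Delta=H-\widehat H$. At input error $3\zeta$, Lemma 6 gives the bound $\lambda\zeta/\gamma_B$, for some $\lambda\ge1$ with $\lambda=O(k^2\log(1/\zeta))$. Apply it with $B=4$ to
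$$X=H\otimes I-I\otimes H,\qquad Y=\widehat H\otimes I-I\otimes\widehat H.$$
The phases in (8) cancel, so the input error is at most $2\zeta$. The normalized partial trace of $X-Y$ is $\Delta$. Therefore
$$\|\Delta\|_1\le\lambda\zeta/\gamma_4.\tag{9}$$
Choosing $\lambda\zeta\le\gamma_4\varepsilon$ proves the first bound.

*High precision.* Now suppose $\varepsilon\le\gamma_4^2/(mb^2)$, and choose instead $\lambda^2\zeta\le\gamma_2\varepsilon$. The residual is traceless and has at most $2m$ terms. By (2) and (9),
$$\big|\operatorname{tr}(e^{-itH}e^{it\widehat H})-1\big|\le\tfrac12b^2\|\Delta\|_2^2\le mb^2\|\Delta\|_1^2\le\zeta.$$
This trace is within $\zeta$ of the optimal phase factor in (8), so that factor is within $2\zeta$ of one. Thus $\|e^{-itH}-e^{-it\widehat H}\|_1\le3\zeta$. Lemma 6 with $B=2$ gives $\|\Delta\|_1\le\lambda\zeta/\gamma_2\le\varepsilon$. ∎

## 4 A weak response limits every learner

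If $\gamma_4=0$, then $s(x)=0$ for some $x\in[2,4]$, so $\mathcal T\subseteq(2\pi/x)\mathbb Z$. Conversely, $\mathcal T\subseteq h\mathbb Z$ gives $s(2\pi/h)=0$. For such an $x\in[2,4]$, the Hamiltonians $\pm(x/4)Z$ have the same allowed evolutions up to sign. Their distance is at least one. This proves Theorem 1(a).

Part (c) follows from the next statement by choosing $x\in[1,2]$ with $s(x)=x\gamma_2$.

**Proposition 7.** *Let $\mathcal T$ be any set of durations, bounded or not. Let $x\in[1,2]$, $m\ge2$, $n\ge1+\log_2m$ and $\varepsilon\le1/16$. For some set of $m$ known labels, trace-norm error $\varepsilon$ requires $\Omega(m/(s(x)\varepsilon))$ queries.*

*Proof.* Let $q$ be the largest power of two below $m$, so $q\ge m/2$. Choose $\alpha$ with $\sin\alpha=16\varepsilon$. For $z\in\{\pm1\}^q$, set
$$H_z=\frac x2\big(\cos\alpha\,Z\otimes I+\sin\alpha\,X\otimes\operatorname{diag}z\big).$$
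These Hamiltonians use a common set of $q+1$ labels and have norm $x/2$. The distance $\|H_z-H_{z'}\|_1$ is $x\sin\alpha$ times the fraction of differing bits. Rounding a successful estimate to the nearest $H_z$ therefore recovers at least $7/8$ of the bits. So a learner guesses a uniform bit of a uniform $z$ with probability at least $7/12$.

Purify the learner, keeping its choice of duration in a control register. Let $\psi_z$ be its state, and let $z^j$ denote $z$ with bit $j$ flipped. The oracles for $z$ and $z^j$ differ only on block $j$. There they differ in norm by
$$2|\sin(xt/2)|\sin\alpha\le\beta:=16\varepsilon s(x).$$

Let $\Pi_j$ project onto this block. One query changes $\langle\psi_z|\psi_{z^j}\rangle$ by at most
$$\tfrac\beta2\big(\|\Pi_j\psi_z\|^2+\|\Pi_j\psi_{z^j}\|^2\big).$$
The mean of this bound over $z$ and $j$ is $\beta/q$. After $N$ queries, the mean trace distance between the two states is at most $\sqrt{2N\beta/q}$. Guessing probability $7/12$ requires mean distance at least $1/6$. Hence $N\ge q/(72\beta)$. ∎

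## 5 An efficient algorithm for known labels

Let $P_1,\dots,P_m$ be the labels, and let $\mathcal P$ project orthogonally onto their span. Let $G$ be a known Hermitian estimate with $\|G\|_{\rm op}\le1$.

Use each $t_i$ with $u_i<0$ exactly $|u_i|$ times, and call the resulting evolution $A$. The positive $u_i$ similarly give $Ae^{-igH}$. Thus $L$ queries supply one use of each of
$$A\quad\text{and}\quad AE,\qquad\text{where }E=e^{-igH}e^{igG}.$$
We never estimate or invert $A$. Write $\operatorname{Im}X=(X-X^\dagger)/2i$, and define
$$Y=-\operatorname{Im}\big(\overline{\operatorname{tr}E}\;E\big).$$

### 5.1 A contracting update

**Lemma 8.** *If $\|H-G\|_2\le\delta$, then $1-|\operatorname{tr}E|^2\le g^2\delta^2$ and*
$$\Big\|H-\mathcal PG-\frac2{5g}\mathcal PY\Big\|_2\le0.9\,\delta.$$

*Proof.* Let $x,x'$ be independent copies of the variable in (2). Let $\Delta^\circ$ be the traceless part of $H-G$, so that $\operatorname{Var}x=\|\Delta^\circ\|_2^2\le\delta^2$. The operator $Y$ is traceless, and the identity component of $E$ drops out of it. Hence
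$$\|Y\|_2^2\le1-|\operatorname{tr}E|^2=\mathbb E\big[1-\cos g(x-x')\big]\le g^2\operatorname{Var}x.$$
Since $g|x-x'|\le2$ and $\sin(2)/2>0.45$, Eq. (2) also gives
$$\operatorname{tr}(\Delta^\circ Y)=\tfrac12\mathbb E\big[(x-x')\sin g(x-x')\big]\ge0.45\,g\operatorname{Var}x.$$
Therefore $\|\Delta^\circ-2Y/(5g)\|_2^2\le(1-0.36+0.16)\delta^2=0.8\,\delta^2$. Applying $\mathcal P$ proves the claim. ∎

The contraction holds for every admissible $G$, so no coarse stage is needed.

### 5.2 Measuring all coefficients together

**Lemma 9.** *Let $c>0$ be constant and $\|H-G\|_2\le\delta\le1$. With $O_c(m/\delta)$ uses of $A$ and $AE$, one can compute $\widehat Y$ in the span of the labels with $\mathbb E\|\widehat Y-\mathcal PY\|_2^2\le c\delta^2$.*

*Proof.* Fix a small constant $\kappa\in(0,1]$. Put $\beta=\kappa/\sqrt m$ and $Q_j=P_j^{\mathsf T}$. Prepare $m$ memory qubits in the uniform superposition over $z\in\{\pm1\}^m$, and write
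$$v_z=e^{i\beta z_1Q_1}\cdots e^{i\beta z_mQ_m}.$$

*One round.* Take two fresh copies of $|I\rangle$ and a fresh qubit in the state $(|0\rangle-i|1\rangle)/\sqrt2$. On this qubit and the reference half of the first copy, define the reflection
$$O_z=|0\rangle\langle1|\otimes v_z+|1\rangle\langle0|\otimes v_z^\dagger.$$
Swap the two system halves on the $-1$ eigenspace of $O_z$. Apply $AE\otimes A$ to them, and repeat the conditional swap. Only the swaps are controlled, and they cost $O(m)$ controlled Pauli rotations and $O(n)$ further gates.

With $K=E\otimes E^\dagger$, the round applies
$$(A\otimes AE)\left[\frac{K+I}2+\frac{K-I}2\,O_z\right].$$
Put $M=\operatorname{Im}K$ and $M'=I-(K+K^\dagger)/2$. These commute with $O_z$, because they act on different registers. The overlap of the outputs for $z'$ and $z$ is the initial expectation of
$$I+\tfrac i2M(O_z-O_{z'})+\tfrac12M'(O_{z'}O_z-I).\tag{10}$$
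The unknown $A$ has cancelled.

Let $z,z'$ differ only in coordinate $j$, with $z_j=1$. Factor $v_z=v_<e^{i\beta Q_j}v_>$. Let $M_1,M_1'$ be the transposes of the normalized partial traces of $M,M'$ over the second system. The expectation of (10) equals
$$\omega_j(z)=1-\sin^2\!\beta\,\operatorname{tr}M'+i\sin\beta\;y_j(z),$$
where
$$y_j(z)=\operatorname{Re}\operatorname{tr}(M_1v_<Q_jv_>)+\frac{\cos\beta}2\operatorname{tr}\!\big[M_1'(v_>^\dagger Q_jv_>-v_<Q_jv_<^\dagger)\big].\tag{11}$$
Lemma 8 gives $\|K-I\|_2^2=2\operatorname{tr}M'\le\delta^2$, so $\|M_1\|_2,\|M_1'\|_2\le\delta$. Also $\operatorname{tr}(M_1Q_j)=-Y_{P_j}$.

*Interference between coordinates.* Each of the three products around $Q_j$ in (11) expands as
$$\sum_{S\subseteq[m]\setminus\{j\}}\alpha_{j,S}\,z_S\,Q_SQ_j,\qquad|\alpha_{j,S}|\le(2\beta)^{|S|},\qquad|\alpha_{j,\varnothing}-1|\le2m\beta^2.$$
Here $z_S$ and $Q_S$ are products over $S$. For fixed $S$, the operators $Q_SQ_j$ are orthonormal as $j$ varies.

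Put $\sigma_j^2=\mathbb E_z|y_j(z)+Y_{P_j}|^2$. Parseval's identity in $z$, followed by Bessel's inequality in $j$, gives
$$\sum_j\sigma_j^2=O\big(m^2\beta^4+(1+4\beta^2)^m-1\big)\delta^2=O(\kappa^2\delta^2).\tag{12}$$

*Reading the memory.* After $r$ rounds, the two equatorial Pauli measurements on qubit $j$ estimate the real and imaginary parts of $\mathbb E_z\omega_j(z)^r$. All qubits can be measured in the same run. Set $\phi_j=-Y_{P_j}\sin\beta$. Since $|\omega_j|\le1$,
$$\big|\mathbb E_z\omega_j(z)^r-e^{ir\phi_j}\big|\le re_j,\qquad e_j=\beta\sigma_j+2\beta^2\delta^2.$$

For $l=0,\dots,J$, make $O(J-l+1)$ independent runs with $r=2^l$. This uses $O(2^J)$ rounds in total. For fixed $j$, call level $l$ good if its estimate is within $1/2$ of $e^{i2^l\phi_j}$. By Hoeffding's inequality, a level with $2^le_j\le1/4$ is good except with probability $8^{-(J-l+1)}$.

Start the phase estimate at zero. At level $l$, move it to the nearest number whose $2^l$-fold multiple agrees with the measured argument modulo $2\pi$. This step has length at most $\pi2^{-l}$. While all levels are good, induction bounds the error after level $l$ by $(\pi/6)2^{-l}$.

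Let $l_*$ be the first bad level, or $J+1$ if there is none. The final error is at most $8\cdot2^{-l_*}$, so
$$\mathbb E|\widehat\phi_j-\phi_j|^2=O\Big(e_j^2+4^{-J}+\sum_{l=0}^J4^{-l}8^{-(J-l+1)}\Big)=O(e_j^2+4^{-J}).$$
Choose the least $J$ with $2^J\ge m/(\kappa^2\delta)$, and return $\widehat Y_{P_j}=-\widehat\phi_j/\sin\beta$. By (12), the total mean squared error is $O(\kappa^2\delta^2)$. A sufficiently small $\kappa$ completes the proof. ∎

### 5.3 Iteration and total cost

Start with $H_0=0$. Put $\delta_s=0.95^s$, and let $S$ be the first index with $\delta_S\le\varepsilon$.

At stage $s<S$, obtain $G$ by clipping the eigenvalues of $H_s$ to $[-1,1]$. Clipping is the nearest-point projection onto the operator-norm ball in $\|\cdot\|_2$, so it cannot increase the error. Estimate $\mathcal PG+2\mathcal PY/(5g)$ within $\delta_s/20$. Project the result onto the unit Euclidean ball of coefficients, and call it $H_{s+1}$. Lemma 8 gives $\|H-H_{s+1}\|_2\le\delta_{s+1}$.

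To make a stage reliable, repeat Lemma 9 $O(S-s)$ times and select an estimate close to a majority of the others. Markov's and Hoeffding's inequalities bring the failure probability below $2^{s-S}/12$. These probabilities sum to at most $1/12$. The query count is
$$O\Big(Lm\sum_{s<S}\frac{S-s}{\delta_s}\Big)=O(Lm/\varepsilon).$$

On every history, $G$ is a $1$-Lipschitz function of a known Pauli sum whose coefficient vector has norm at most one. Coherent phase estimation implements $e^{igG}$ within $\nu$ using $\operatorname{poly}(n,m,1/\nu)$ gates. Phase estimation on random eigenstates of $P_j$ estimates $\operatorname{tr}(P_jG)$ at similar cost. Neither step uses the unknown oracle. Inverse-polynomial accuracies keep their combined contribution to failure below $1/12$. This proves the algorithmic part of Theorem 2.

## 6 What the bounds establish

At high precision, the reciprocal of the smallest joint response is the price of any bounded set of durations that permits learning. The bounds agree up to logarithms for known labels, and up to a further factor $n$ for unknown labels. Long durations are not expensive in queries merely because they are long. What matters is how nearly they all resonate at one frequency.

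The dependence on $m$ is nearly tight in trace norm. We do not claim this for maximum coefficient error, where Proposition 7 gives only $\Omega(\sqrt m/(\gamma_2\varepsilon))$ for $\varepsilon\le1/(16\sqrt m)$. We also leave open whether the factor $n$ is necessary, and whether Theorem 1(b) can be attained in polynomial time with unknown labels. Noise and restricted controls are outside the model.

## A Short combinations and random durations

**The bound on $L$.** Put $\rho=\gamma_{32}$ and $\ell=2\pi\sqrt k/\rho$, and take $p(u)$ from (6). For every width $w$, the distribution $\varphi_w''+(\pi/w)^2\varphi_w$ consists of two positive atoms. Hence
$$\psi_w''\ge-(\pi/w)^2\psi_w.\tag{13}$$

The function $f(y)=\int\psi_{32}(x)e^{ixy}\,dx$ is nonnegative. Writing $y_u=u\cdot t-3/8$, Fourier expansion gives the absolutely convergent identity
$$\sum_up(u)f(y_u)\Big(1-\frac{\sum_iu_i^2}{\ell^2}-64y_u^2\Big)=\int e^{-3ix/8}\,W(x)\,dx,\tag{14}$$
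where
$$W(x)=\big(\psi_{32}(x)+64\psi_{32}''(x)\big)\Psi_\rho(x)+\frac{\psi_{32}(x)}{\ell^2}\sum_i\widetilde\psi_\rho''(t_ix)\prod_{j\ne i}\widetilde\psi_\rho(t_jx).$$

By (13), $W\ge(1-\pi^2/16-1/4)\psi_{32}\Psi_\rho$. Thus $W$ is continuous, nonnegative and positive at zero. It vanishes unless $|x|\le32$ and $s(x)\le\rho$, and these conditions force $|x|\le1$. The real part of (14) is therefore positive.

Some $u$ must then satisfy $\sum_iu_i^2<\ell^2$ and $|y_u|<1/8$. For this $u$ we have $g\in[1/4,1/2]$ and $L\le\sqrt k\,\ell=2\pi k/\gamma_{32}$. This completes Theorem 2.

**Proof of Corollary 3.** For $\{T,T+h\}$, take $u=\lceil1/(4h)\rceil\,(-1,1)$, so $L=O(1/h)$. The frequency $x=2\pi/T$ shows that $\gamma_2\le h$. Theorems 1(c) and 2 give part 1.

For part 2, use $h=1/4$ for the upper bound and Proposition 7 with $s(2)\le2$ for the lower bound. Every query lasts at least $T$, which gives the claim about total time.

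For part 3, condition on $t_1$. For an integer $q\ge1$, let
$$r(q)=\max_{j\ge2}\operatorname{dist}(qt_j/t_1,\mathbb Z).$$
Each $qt_j/t_1$ is uniform on an interval of length at least $1/2$. Therefore
$$\Pr\{r(q)\le\rho\}\le(6\rho)^{k-1}.\tag{15}$$

Put $Q=T/\pi$. Dirichlet's simultaneous approximation theorem supplies $1\le q\le Q$ with $r(q)\le Q^{-1/(k-1)}$. By (15), every such $q$ exceeds $c_kQ$ except with probability $1/20$, where $c_k=6^{1-k}/20$. The frequency $x=2\pi q/t_1$ then lies in $[c_k,2]$ and satisfies $s(x)\le2\pi r(q)$. Hence $\gamma_2=O_k(T^{-1/(k-1)})$.

In the other direction, suppose $s(x)\le\rho$ for some $x\in[16,32]$. The integer $q$ nearest to $xt_1/(2\pi)$ satisfies $1\le q\le11T$ and $r(q)\le\rho$. By (15), this event has probability at most $11T(6\rho)^{k-1}$. So $\gamma_{32}=\Omega(T^{-1/(k-1)})$ except with probability $1/20$. Theorems 1(c) and 2 now give matching bounds. ∎
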